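# A Lower Bound for Mapping Kernels over Shared Components — One Pair Short of Transitivity

Claude

*Autonomous unpublished manuscript*

**Abstract**

A mapping kernel compares two objects by summing an underlying kernel over prescribed pairs of their components. Shin and Kuboyama proved that the sum is always positive semidefinite exactly when the prescription is transitive. The necessity half of their theorem allows a component to be evaluated differently in each object that contains it. We ask for a criterion in the case where a shared component is evaluated in the same way everywhere, and show that no efficient one exists unless P = NP. Given a finite mapping system, deciding whether every positive semidefinite underlying kernel yields a positive semidefinite mapping kernel is complete for the universal theory of the reals. This holds even when each object has at most four components, two objects share at most one, and adding a single symmetric pair makes the system transitive. The last two restrictions cannot be tightened. The result strengthens the recent completeness theorem of Bläser, Dutta and Jindal for general biquadratic forms. We also construct systems on $N$ objects whose failure appears only when all $N$ objects are present, and whose negative eigenvalues are always doubly exponentially small relative to the trace of the underlying kernel.

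## 1. Introduction

Suppose that each object $x$ of a space $\chi$ has a finite set $\chi'_x$ of components, drawn from a common space $\chi'$. The convolution kernel (Haussler, 1999) sums an underlying kernel $k:\chi'\times\chi'\to\mathbb R$ over $\chi'_x\times\chi'_y$. The *mapping kernel* (Shin & Kuboyama, 2008) restricts the sum to chosen subsets $M_{x,y}\subseteq\chi'_x\times\chi'_y$.

$$K(x,y)=\sum_{(a,b)\in M_{x,y}}k(a,b)\tag{1}$$

We call the system $\{M_{x,y}\}$ *valid* if $K$ is positive semidefinite whenever $k$ is.

Shin and Kuboyama showed that transitive systems are valid. Their introduction also presents transitivity as necessary for Eq. (1). Their formal theorem, however, quantifies over projections that depend on the object, as well as over $k$. A counterexample supplied by that theorem may therefore give one label two different feature vectors in two different objects, which Eq. (1) does not permit. It is natural to hope that some weakening of transitivity, still easy to check, characterizes validity.

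The main contribution of this paper is that, unless P = NP, no such weakening exists. Validity is complete for $\forall\mathbb R$, the class defined by the universal theory of the reals. Moreover, the hardness begins immediately outside the two cases that the theorem of Shin and Kuboyama settles.

- If no pair is missing from a transitive system, the system is valid. Our hard instances miss **one** symmetric pair.
- If distinct objects share no component, validity is equivalent to transitivity. In our hard instances, distinct objects share at most **one** component.

The second contribution is unconditional. With free projections, a failure of positive semidefiniteness can always be displayed on three objects. We construct invalid systems for Eq. (1) in which the failure needs all $N$ objects, and in which no eigenvalue ever falls below $-2^{-2^{N/2-3}}\operatorname{tr}k$.

Earlier work on kernels addresses different questions. Shin (2011) extended the transitivity criterion to countably infinite sums. The mismatch kernel (Leslie et al., 2004) and the global alignment kernel (Cuturi et al., 2007) are non-transitive sums that are known to be positive semidefinite for special underlying kernels.

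The closest earlier results concern biquadratic forms, since validity amounts to the non-negativity of such a form (4.1). Choi (1975) found non-negative biquadratic forms that are not sums of squares. Testing non-negativity was shown to be NP-hard by Gurvits (2003) and Ling et al. (2009), and $\forall\mathbb R$-complete by Bläser et al. (2025, Theorem 2.3), who built on Schaefer and Štefankovič (2024). From the last two papers we take the idea of overcoming a doubly exponentially small gap by repeated multiplication.

Those hardness theorems allow general coefficients. The forms that arise here have no adjustable coefficients: they are sums of squares of sums of bilinear monomials, minus one cross term, and no monomial may appear in two squares. Hence a constraint cannot be given a large weight, and a monomial cannot be reused. The new ingredient is an amplifier that works under these rules. Our theorem implies the completeness theorem of Bläser et al., and its proof does not use that theorem.

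## 2. Mapping Kernels over Shared Components

We first collect the facts on real polynomials that we need (2.1) and recall the transitivity theorem (2.2). We then state the main theorem (2.3).

### 2.1. The Universal Theory of the Reals

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to the real solvability of polynomial equations and inequalities with integer coefficients. The class $\forall\mathbb R$ consists of their complements, and it contains coNP. We use two published results.

**Fact 1.** (Abrahamsen et al., 2018) *It is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $x=1$, $x+y=z$ and $xy=1$ has a solution with all variables in $[1/2,2]$.*

**Fact 2.** (Jeronimo et al., 2013, Theorem 1) *Let $T\subseteq\mathbb R^n$, $n\ge2$, be defined by $m$ polynomial equations and non-strict inequalities, and let $g$ be a polynomial. Assume that all these polynomials have degree at most an even number $d$ and integer coefficients of absolute value at most $H$. If the minimum of $g$ on a compact connected component of $T$ is not zero, its absolute value is at least*

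$$\left(2^{4-n/2}\max\{H,2n+2m\}\,d^n\right)^{-n2^nd^n}.$$

For fixed $d$ and $m$, and $H=O(n)$, this bound is $2^{-2^{O(n)}}$.

### 2.2. The Transitivity Theorem

From now on, $\chi$ and $\chi'=\bigcup_x\chi'_x$ are finite, and we identify a kernel with its Gram matrix.

**Definition 1.** A *mapping system* $\mathcal M$ is a family of sets $M_{x,y}\subseteq\chi'_x\times\chi'_y$ such that $(a,b)\in M_{x,y}$ implies $(b,a)\in M_{y,x}$. An *occurrence* is a pair $(x,a)$ with $a\in\chi'_x$. We write $(x,a)\sim(y,b)$ if $(a,b)\in M_{x,y}$. The system is *transitive* if $\sim$ is transitive.

**Definition 2.** $\mathcal M$ is *valid* if the kernel of Eq. (1) is positive semidefinite for every positive semidefinite $k$ on $\chi'$.

**Theorem 1.** (Shin & Kuboyama, 2008, Theorem 2) *$\mathcal M$ is transitive if, and only if, $\sum_{(a,b)\in M_{x,y}}k(\gamma_x(a),\gamma_y(b))$ is positive semidefinite for every positive semidefinite kernel $k$ on any set $Z$ and all projections $\gamma_x:\chi'_x\to Z$.*

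Thus transitive systems are valid. If the sets $\chi'_x$ are pairwise disjoint, the projections can be absorbed into $k$, and the converse also holds. A classical inequality shows that the converse fails in general.

**Example 1.** Let $\chi=\chi'=\{1,2,3\}$ and $\chi'_i=\{i,i+1\}$, with indices modulo 3. Relate each occurrence to itself, and relate $(2,2)$ to $(1,1)$ and to $(3,3)$. This system is not transitive. For $k(a,b)=v_av_b$ we have

$$c^{\mathsf T}Kc\ \ge\ \sum_i c_i^2(v_i^2+v_{i+1}^2)-2\sum_{i<j}|c_iv_ic_jv_j|.$$

The right-hand side is the non-negative form of Choi and Lam (1977), evaluated at the absolute values of the variables. Every positive semidefinite $k$ is a sum of such rank-one kernels, so the system is valid.

### 2.3. Definitions and Main Theorem

**Definition 3.** $\mathcal M$ is *almost transitive* if its occurrences can be partitioned into *blocks* of size at most three so that two occurrences are related exactly when they lie in the same block, with one exception. In one block of size three, two distinct occurrences are unrelated. We call them the *missing pair*.

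**Definition 4.** $\mathcal M$ is *sparse* if each object has at most four components, each component belongs to at most four objects, and $|\chi'_x\cap\chi'_y|\le1$ for $x\ne y$.

A *positive rank-one kernel* is a kernel $k(a,b)=v_av_b$ with all $v_a>0$. As the input of an algorithm, a system is given by listing its occurrences and its related pairs. Its *size* is $|\chi|+|\chi'|$.

**Theorem 2.** *Deciding whether a finite mapping system is valid is $\forall\mathbb R$-complete. It remains so for sparse, almost transitive systems, even under the promise that one of the following holds.*

1. *The system is valid.*
2. *Some positive rank-one kernel $k$ gives $K$ a negative eigenvalue.*

The proof is given in Section 4.

## 3. Limits on Criteria for Validity

In this section, we describe what Theorem 2 and its construction imply for possible replacements of the transitivity condition.

### 3.1. Criteria Based on Computation

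Since $\forall\mathbb R$ contains coNP, validity has no polynomial-time test unless P = NP. Unless NP = coNP, valid systems do not even have polynomial-size proofs of validity that can be checked in polynomial time. This applies, in particular, to any collection of efficiently checkable rules for building kernels from other kernels. By the promise in Theorem 2, it does not help to consider only underlying kernels with positive values.

Our reduction has linear size, so it also determines the order of the exponent in the running time.

**Corollary 1.** *Validity of a system of size $N$ can be decided in time $2^{O(N)}$. Under the Exponential Time Hypothesis, it cannot be decided in time $2^{o(N)}$, even for sparse, almost transitive systems.*

Theorem 2 can also be read as a statement on positive maps. The map $k\mapsto K$ is linear, and its Choi matrix is the 0/1 matrix of the relation $\sim$. For an almost transitive system, that matrix is, up to a permutation, a direct sum of a zero matrix, all-ones matrices of order at most three, and one copy of

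$$\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix}.$$

Deciding whether a linear map preserves real positive semidefinite matrices is therefore $\forall\mathbb R$-complete already for Choi matrices of this form, which have exactly one negative eigenvalue.

### 3.2. Criteria Based on Samples

One could instead inspect small sets of objects, or compute eigenvalues numerically. The next theorem limits both methods without any complexity assumption.

**Theorem 3.** *For every $N\ge8$, there is a sparse, almost transitive system with $N$ objects and $N$ components that has the following properties.*

1. *Some positive rank-one kernel $k$ gives $K$ a negative eigenvalue.*
2. *For every positive semidefinite $k$, the Gram matrix of any $N-1$ objects is positive semidefinite.*
3. *For every positive semidefinite $k$, all eigenvalues of $K$ are at least $-2^{-2^{N/2-3}}\operatorname{tr}k$.*

By the second property, validity cannot be characterized by forbidding finitely many configurations of objects. By the third, an invalid system on 20 objects can keep every eigenvalue at or above $-2^{-128}\operatorname{tr}k$. The doubly exponential scale is the smallest possible (4.2).

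These results concern exact validity. The underlying kernels that we use as counterexamples have very unequal diagonal entries, and we make no claim about normalized kernels or about approximate validity. Nor do we claim that the number four in Definition 4 is optimal.

## 4. Proofs of Theorems 2 and 3

### 4.1. Key Lemma

For $c\in\mathbb R^{\chi}$ and $v\in\mathbb R^{\chi'}$, the *value* of an occurrence $(x,a)$ is $c_xv_a$. We define

$$F(c,v)=\sum_{(x,a)\sim(y,b)}c_xv_a\,c_yv_b,$$

where the sum runs over ordered pairs. Every positive semidefinite $k$ has the form $\sum_l v^{(l)}v^{(l)\mathsf T}$, and then

$$c^{\mathsf T}Kc=\sum_lF(c,v^{(l)}),\qquad \operatorname{tr}k=\sum_l\|v^{(l)}\|^2.\tag{2}$$

Hence $\mathcal M$ is valid exactly when $F\ge0$ everywhere. The *sum* of a block is the sum of the values of its occurrences. If $\mathcal M$ is almost transitive and its missing pair has values $z$ and $z'$, then

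$$F=\sum_{\text{blocks }B}(\text{sum of }B)^2-2zz'.\tag{3}$$

**The amplifier.** For $L\ge6$, the *amplifier of length $L$* has objects and components both indexed by $\{*,0,1,\dots,L\}$. We write $[i,j]$ for the occurrence of component $j$ in object $i$. Its occurrences are those in the following blocks.

- The *root* is $\{[0,*],[*,0],[1,1]\}$, with missing pair $[0,*],[*,0]$.
- The *singletons* are $\{[0,0]\}$, $\{[*,1]\}$, $\{[*,2]\}$, $\{[*,3]\}$, and $\{[i,i+1]\}$ for $3\le i<L$.
- The *links* are $\{[i,*],[i+1,i+1]\}$ for $i=1,2,3$, and $\{[i,i-2],[i+1,i+1]\}$ for $4\le i<L$.

When the amplifier is part of a larger system, we may add some of the occurrences $[i,i-6]$ with $12\le i\le L$ and put them into new blocks. We call these occurrences *taps*. The *sign* of the tap $[i,i-6]$ is $(-1)^i$.

The amplifier is sparse with any set of taps. The two bounds of four can be read off the list. For the bound on shared components, observe the following.

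- The numbered components of an object $i\ne*$ lie in $i+\{-6,-2,0,1\}$. The six positive differences of this set are distinct, so two numbered objects share at most one numbered component.
- The component $*$ belongs only to the objects $0,1,2,3$, and these share no numbered component.
- The object $*$ has components $0,1,2,3$, and every other object has at most one of these.

Put $\Lambda_i=2^{2^{(i-6)/2}}$, so that $\Lambda_{i+2}=\Lambda_i^2$.

**Lemma 1.** *Let an almost transitive system contain the blocks of the amplifier, with the same missing pair. If $F(c,v)<0$, then $c_*v_*\ne0$. After rescaling $c$ and $v$ so that $c_*=v_*=1$, the following hold.*

1. *$F(c,v)\ge-1$, and every block other than $\{[0,0]\}$ has a sum of absolute value less than $1$.*
2. *$c_0,\dots,c_L$ are non-zero, and $|c_iv_i|\ge\Lambda_i$ for $6\le i\le L$.*
3. *$|c_iv_{i-6}|\ge\Lambda_{i-6}$ for $12\le i\le L$.*

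*Proof.* The only term of Eq. (3) that can be negative is $-2c_0v_*c_*v_0$, so $c_*v_*\ne0$. Rescaling multiplies $F$ by a positive number. After rescaling, put $m=c_0v_0$. Then

$$F=m^2-2m+R,$$

where $R$ is the total of the squared sums of all blocks other than $\{[0,0]\}$. Therefore

$$0\le R<\rho^2\le1,\qquad\text{where }\rho=\sqrt{2m-m^2}.\tag{4}$$

This proves assertion 1. It also gives $m>0$, and hence $|c_0+v_0|\ge2\sqrt m\ge\sqrt2\,\rho$.

Write $z_i=c_iv_i$ for $i\ge1$, and let $e_i$ be the sum of the block that contains $[i,i]$. Thus $e_1=c_0+v_0+z_1$, and $z_i=v_i(e_{i+1}-z_{i+1})$ for $i=1,2,3$. Successive substitution yields

$$\begin{aligned}c_0+v_0&=e_1-z_1\\&=e_1-v_1e_2+v_1z_2\\&=e_1-v_1e_2+v_1v_2e_3-v_1v_2z_3\\&=e_1-v_1e_2+v_1v_2e_3-v_1v_2v_3e_4+v_1v_2v_3z_4.\end{aligned}$$

The numbers $v_1,v_2,v_3$ are sums of singletons. With $V=v_1^2+v_2^2+v_3^2$, Eq. (4) gives $|v_j|<1$ for $j=1,2,3$, and $e_1^2+\dots+e_4^2\le\rho^2-V$. By the Cauchy–Schwarz inequality, the terms containing the $e_i$ in any one line have a total of absolute value at most

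$$\sqrt{(\rho^2-V)(1+V)}\le\rho.$$

Since $\sqrt2-1>0.4$, we obtain

$$|z_1|,\ |v_1z_2|,\ |v_1v_2z_3|,\ |v_1v_2v_3z_4|\ \ge\ 0.4\rho.\tag{5}$$

Together with $m>0$, this shows that $c_0,\dots,c_4$ are non-zero.

By the inequality of arithmetic and geometric means, $|v_1v_2|$ and $|v_1v_3|$ are at most $\rho/2$, and $|v_1v_2v_3|\le(\rho^2/3)^{3/2}\le\rho/5$. Note that $v_1v_2z_3=(v_1v_3)(c_3v_2)$. Hence Eq. (5) gives

$$|z_3|\ge0.8,\qquad|c_3v_2|\ge0.8,\qquad|z_4|\ge2.$$

For $3\le i<L$, let $s_i=c_iv_{i+1}$, which is the sum of a singleton. By Eq. (4), the product of the sums of two distinct blocks counted in $R$ has absolute value at most $1/2$. From $e_5=c_4v_2+z_5$ we get $s_3z_5=s_3e_5-(c_3v_2)z_4$, and so

$$|z_5|\ge|s_3z_5|\ge1.6-0.5=1.1.$$

For $5\le i<L$ we have the identity

$$(c_iv_{i-2})\,s_{i-2}\,s_{i-1}=z_{i-2}z_{i-1}z_i.$$

Here $|s_{i-2}s_{i-1}|\le1/2$, and the link gives $|c_iv_{i-2}+z_{i+1}|<1$. Therefore

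$$|z_{i+1}|\ge2|z_{i-2}z_{i-1}z_i|-1.\tag{6}$$

It follows that $|z_6|\ge2.5\ge\Lambda_6$ and, if $L\ge7$, that $|z_7|\ge10\ge\Lambda_7$. For $7\le i<L$, Eq. (6) and induction give $|z_{i+1}|\ge|z_{i-1}z_i|\ge\Lambda_{i-1}^2=\Lambda_{i+1}$. This proves assertion 2.

Finally, for $4\le i\le L$ we have $c_is_{i-1}=c_{i-1}z_i$ and $|s_{i-1}|<1\le|z_i|$, so $|c_i|\ge|c_{i-1}|$. For $i\ge12$, this gives $|c_iv_{i-6}|\ge|z_{i-6}|\ge\Lambda_{i-6}$. □

The large values forced by Lemma 1 can be attained.

**Lemma 2.** *There is an assignment to the amplifier such that all $v_j$ are positive, $c_i$ has sign $(-1)^i$ for $0\le i\le L$, and the blocks of the amplifier and its missing pair together contribute $-1/2$ to Eq. (3).*

*Proof.* Let $\varepsilon=1/\sqrt{2L}$. Put $c_*=v_*=c_0=v_0=1$, $v_1=v_2=v_3=\varepsilon$ and $c_1=-2/\varepsilon$. The root then has sum zero.

For $i=1,\dots,L-1$ in turn, first put $v_{i+1}=\varepsilon/|c_i|$ if $i\ge3$. Then choose $c_{i+1}$ so that the link containing $[i+1,i+1]$ has sum zero. This $c_{i+1}$ is non-zero, and its sign is opposite to that of $c_i$.

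The singleton $\{[0,0]\}$ contributes $1$, each of the other $L$ singletons contributes $\varepsilon^2$, and the missing pair contributes $-2$. □

### 4.2. Proof of Theorem 3

Take the amplifier of length $L=N-2$, without taps. Property 1 follows from Lemma 2.

By Lemma 1, $F(c,v)\ge0$ whenever some coordinate of $c$ is zero. With Eq. (2), this gives property 2.

If $F(c,v)<0$, then Lemma 1, with the rescaling undone, gives

$$F(c,v)\ge-(c_*v_*)^2\ge-\Lambda_L^{-2}(c_Lv_L)^2\ge-\Lambda_L^{-2}\|c\|^2\|v\|^2.$$

The resulting bound also holds when $F(c,v)\ge0$. Since $\Lambda_L^2=2^{2^{N/2-3}}$, Eq. (2) gives property 3. □

To see that the scale is optimal, take any invalid system of size $N$. The coefficients of $F$ are integers between $0$ and $4$, and its minimum on $\{\|c\|\le1,\ \|v\|\le1\}$ is negative. By Fact 2, some rank-one $k$ of trace at most $1$ gives $K$ an eigenvalue that is at most $-2^{-2^{O(N)}}$.

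### 4.3. A Normal Form for Equations

A *normal system* $\Sigma$ has variables $X_1,\dots,X_n$. Each variable $X$ carries a prescribed sign $\sigma(X)=\pm1$, and the following conditions hold.

- Each equation either sets a sum of two or three distinct variables to zero, or has the form $P_1P_2P_3=Q_1Q_2Q_3$ with six distinct variables of prescribed sign $+1$.
- Each variable appears at least once and at most three times. The variable $X_1$ appears once, and $\sigma(X_1)=+1$.
- If $\Sigma$ has a non-zero real solution, it has one in which every variable is non-zero and has its prescribed sign.

**Lemma 3.** *An instance of the problem of Fact 1, or of 3-SAT, can be transformed in polynomial time into a normal system that has a non-zero solution exactly when the instance is satisfiable. The number of variables is linear in the number of variables and constraints of the instance.*

*Proof.* We proceed in three steps.

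*Step 1.* We build a system $\Psi$ of equations $x=1$, $x+y=z$ and $xy=z$. It will have no real solution if the instance is unsatisfiable, and a solution with all variables in $(0,16)$ otherwise.

For Fact 1, keep the given equations. For each variable $x$, add a variable $t$ and the equation

$$2x^2+t^2+3=5x+2t.$$

This says $(2x-1)(2-x)=(t-1)^2$. It is solvable in $t$ exactly when $x\in[1/2,2]$, and then it has a solution $t\in[1,2.1]$.

For 3-SAT, represent false by $1$ and true by $2$. Impose $x^2+2=3x$ and $x+\bar x=3$ for each Boolean variable. For each clause, impose $\ell_1+\ell_2+\ell_3+t+t'=8$, where the $\ell_j$ are its literals and $t,t'$ are new variables restricted to $\{1,2\}$ in the same way.

In both cases, evaluate each side of each equation by additions and multiplications, with new variables for the constants and the intermediate results. Use the same variable for the final results of the two sides. In the solutions described above, all these values lie in $(0,16)$.

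*Step 2.* Introduce a variable $U$, and replace the three types of equations by $x=U$, $x+y=z$ and $xy=zU$. Compute a variable $U'=16U$ by four doublings. For each variable $x$ of $\Psi$, add variables $x',x''$ and the equations

$$x+x'=U',\qquad xx'=x''x''.$$

If $U=0$, these give $-x^2=(x'')^2$, so every variable vanishes. If $U\ne0$, division by $U$ gives a solution of $\Psi$. Conversely, a solution of $\Psi$ in $(0,16)$ extends to a solution in which all variables are positive.

Now replace each quadratic equation $PQ=RS$ by the two equations $PPQ=PRS$ and $RPQ=RRS$. The solution set does not change, since $PQ=RS$ holds automatically when $P=R=0$.

*Step 3.* Replace each variable $Y$ that appears $r$ times by variables $Y_1,\dots,Y_{2r+2}$, with the equations $Y_j+Y_{j+1}=0$ and the signs $\sigma(Y_j)=(-1)^{j+1}$. If the $l$-th appearance of $Y$ is the right-hand side of a linear equation, move it to the left as $+Y_{2l+2}$. Otherwise, replace it by $Y_{2l+1}$. Taking $X_1=U_1$ gives a normal system. □

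### 4.4. The Reduction

Let $\Sigma$ be a normal system with $n$ variables. It has $O(n)$ equations. Apply Fact 2, on the unit sphere, to the sum of the squared differences between their two sides. We obtain an absolute integer constant $C\ge1$ such that $\mu=2^{-2^{Cn}}$ has the following property.

> (G) If $\Sigma$ has only the zero solution, then at every unit vector the two sides of some equation differ by at least $\mu$.

Put $\Lambda=73/\mu$. The system $\mathcal M_\Sigma$ starts with the amplifier of length $L=2Cn+18+2(7n+1)$. We use only taps $[i,i-6]$ with $i\ge2Cn+18$. For these indices, $\Lambda_{i-6}\ge\Lambda+1$, and at least $7n+1$ taps of each sign are available.

To *feed* an occurrence means to form a block of size two from that occurrence and a tap not used before. Each gadget below has its own new objects and components.

**Variables.** Let $X$ appear $t$ times in $\Sigma$, where we count one additional appearance for $X_1$. Thus $t\le3$. The gadget of $X$ has the following objects, for $j=1,\dots,t$.

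| Object | Components |
|---|---|
| $p$ | $d,h_1,\dots,h_t$ |
| $q$ | $d,d_1,\dots,d_t$ |
| $q_j$ | $d_j,h_j$ |
| $p_j$ | $h_j,w$ |

We form the blocks

$$\{(q,d)\},\qquad\{(q_j,d_j)\},\qquad\{(p,h_j),(p_j,h_j)\},$$

and we feed $(p,d)$, $(q,d_j)$ and $(q_j,h_j)$ from taps of sign $\sigma(X)$.

The remaining occurrences $(p_j,w)$ are the *wires* of $X$, one for each appearance. The additional wire of $X_1$ is fed from a tap of sign $-1$.

**Linear equations.** The two or three wires that belong to the equation form a block.

**Cubic equations.** For $P_1P_2P_3=Q_1Q_2Q_3$, take three objects $y_j$ with components $b_j$ and $b_{j+1}$, with indices modulo 3. Form one block from $(y_j,b_j)$ and the wire of $P_j$, and another from $(y_j,b_{j+1})$ and the wire of $Q_j$. Under every assignment,

$$\prod_{j=1}^3c_{y_j}v_{b_j}=\prod_{j=1}^3c_{y_j}v_{b_{j+1}}.\tag{7}$$

Every occurrence now lies in exactly one block, and the missing pair is that of the amplifier. Hence $\mathcal M_\Sigma$ is almost transitive. Each gadget is sparse by inspection, and distinct gadgets and the amplifier have no objects or components in common. Hence $\mathcal M_\Sigma$ is sparse. It uses at most $7n+1$ taps, has size $O(n)$, and can be built in polynomial time. The numbers $\mu$ and $\Lambda$ appear only in the analysis.

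**Proposition 1.** *The following are equivalent.*

1. *$\Sigma$ has a non-zero solution.*
2. *$\mathcal M_\Sigma$ is not valid.*

*When they hold, some positive rank-one kernel gives $K$ a negative eigenvalue.*

### 4.5. (1) Implies (2)

Assign the amplifier as in Lemma 2. The value of each tap is then non-zero and has the sign of that tap. Take a solution $\xi$ of $\Sigma$ with the prescribed signs. The equations are homogeneous, so we may multiply $\xi$ by a positive number to make $\xi_{X_1}$ the negative of the value of the tap that feeds the additional wire.

Let $\delta>0$. In the gadget of a variable $X$ with $\sigma=\sigma(X)$, put

$$c_{p_j}=\sigma,\qquad c_p=-\sigma,\qquad c_q=-\sigma\delta,\qquad c_{q_j}=-\sigma\delta^2,\qquad v_w=|\xi_X|.$$

Let $\tau$, $\tau_j$ and $\tau'_j$ be the values of the taps that feed $(p,d)$, $(q,d_j)$ and $(q_j,h_j)$. Put

$$v_d=|\tau|,\qquad v_{d_j}=|\tau_j|/\delta,\qquad v_{h_j}=|\tau'_j|/\delta^2.$$

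Every wire of $X$ has value $\xi_X$. All blocks that contain a tap have sum zero, and so do the blocks $\{(p,h_j),(p_j,h_j)\}$ and the blocks of the linear equations. The singletons of the gadget have absolute values $\delta|\tau|$ and $\delta|\tau_j|$.

For a cubic equation, put

$$v_{b_1}=1,\qquad v_{b_{j+1}}=v_{b_j}\,\xi_{Q_j}/\xi_{P_j},\qquad c_{y_j}=-\xi_{P_j}/v_{b_j}.$$

This is consistent modulo 3 because $\xi$ satisfies the equation. The $v_{b_j}$ are positive, and all six blocks have sum zero.

By Eq. (3), $F(c,v)=-1/2+O(\delta^2)$ as $\delta\to0$, which is negative for small $\delta$. Every coordinate of $v$ is positive, so the last assertion of Proposition 1 follows as well.

### 4.6. (2) Implies (1)

Suppose that $F(c,v)<0$, and rescale as in Lemma 1. Every block added in 4.4 has a sum of absolute value less than $1$. Every tap in use has a value of absolute value at least $\Lambda+1$. Hence every fed occurrence has a value of absolute value at least $\Lambda$.

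Consider the gadget of a variable $X$. Comparing the two occurrences of $d$, we find

$$|c_qv_d|<1\le|c_pv_d|,$$

so $|c_q|\le|c_p|$. The two occurrences of $d_j$ give $|c_{q_j}|\le|c_q|$ in the same way. Therefore

$$|c_pv_{h_j}|\ge|c_{q_j}v_{h_j}|\ge\Lambda.$$

Since $|(c_p+c_{p_j})v_{h_j}|<1$, it follows that $|c_p+c_{p_j}|\le|c_p|/\Lambda$. Define $\xi_X=-c_pv_w$. Then every wire of $X$ satisfies

$$|c_{p_j}v_w-\xi_X|\le|\xi_X|/\Lambda.\tag{8}$$

One wire of $X_1$ is fed, so Eq. (8) gives $|\xi_{X_1}|\ge\Lambda/2$. Put $S=\|\xi\|\ge\Lambda/2$ and $u=\xi/S$, and divide the values of all occurrences by $S$. Each wire of $X$ is then within $1/\Lambda$ of $u_X$, and each block added in 4.4 has a sum of absolute value at most $2/\Lambda$. We check the two types of equations at the unit vector $u$.

**Case of a linear equation.** Its block consists of at most three wires. The equation therefore holds at $u$ up to an error of $3/\Lambda+2/\Lambda=5/\Lambda$.

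**Case of a cubic equation.** The negatives of the six values in its gadget are within $3/\Lambda$ of the corresponding coordinates of $u$. By Eq. (7), these six numbers satisfy the equation exactly. All numbers involved have absolute value at most $2$, so replacing them by the coordinates of $u$ changes each side by at most $3\cdot2^2\cdot3/\Lambda$. The equation therefore holds at $u$ up to an error of $72/\Lambda$.

Both errors are less than $\mu$. By (G), $\Sigma$ has a non-zero solution. This completes the proof of Proposition 1. □

### 4.7. Proofs of Theorem 2 and Corollary 1

By 4.1, validity is expressed by the sentence $\forall c\,\forall v\ F(c,v)\ge0$, so the problem lies in $\forall\mathbb R$. Fact 1, Lemma 3 and Proposition 1 reduce an $\exists\mathbb R$-complete problem to its complement. The systems produced are sparse and almost transitive, and they satisfy the promise. This proves Theorem 2. □

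For a system of size $N$, the same sentence has $N$ variables and one polynomial, of degree four and with bounded coefficients. Such sentences can be decided in time $2^{O(N)}$ (Renegar, 1992).

In the other direction, our reduction turns a 3-SAT formula with $r$ variables and $r'$ clauses into a system of size $O(r+r')$. Under the Exponential Time Hypothesis, 3-SAT has no algorithm with running time $2^{o(r+r')}$ (Impagliazzo et al., 2001). This proves Corollary 1. □
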